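# The Moduli of Premonotonicity for which Minty's Theorem Holds

Claude

*Autonomous unpublished manuscript*

We ask for which functions $\sigma:\mathbb R^n\to\mathbb R_+$ the operator $T+\lambda I$ is onto for every maximal $\sigma$-premonotone $T$ and every $\lambda>0$. Let $n\ge2$, and let $\sigma$ be locally bounded and suitably normalized (the normalization affects at most one value). We prove that this property is equivalent to an inequality on simplices, and also to the property that the domain of every such $T$ contains the interior of its convex hull. It forces $\sigma$ to be bounded, continuous, locally $1/2$-Hölder off one point, and radial about that point up to the factor $3+2\sqrt2$. This yields an explicit list of all such functions, up to that factor. We also find a necessary three-point inequality which, for continuous $\sigma$, becomes sufficient after $\sigma$ is raised to a power of order $n^{-1/2}$, and we show that this order is sharp. Finally, we settle the one-dimensional case for upper semicontinuous $\sigma$, where the answer is quite different.

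*Keywords:* Premonotone operators, Minty's Theorem, maximality, polarity.

*2020 Mathematics Subject Classification:* 47H05, 47H04, 49J53.

## 1. Introduction

Two classical theorems of Minty describe a maximal monotone operator $T:\mathbb R^n\to\mathcal P(\mathbb R^n)$. The first says that $T+\lambda I$ is onto for all $\lambda>0$ (see [11]). The second implies that $\operatorname{dom}T$ contains the interior of its convex hull (see [10]). Neither needs any hypothesis besides maximal monotonicity.

Premonotone operators were introduced by Iusem, Kassay and Sosa in [7], where surjectivity of $T+\lambda I$ was obtained under additional hypotheses on $T$. Their local boundedness was studied in [2], and more general error terms in [1]. Alizadeh, Iusem and Sosa studied their polarity and maximality in [3], whose setting we adopt. Surjectivity beyond monotonicity has also been proved recently in [4], for everywhere defined star-monotone operators with suitable semicontinuity properties.

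We identify operators with their graphs. For $\sigma:\mathbb R^n\to\mathbb R_+$, put
$$\rho(x,y)=\min\{\sigma(x),\sigma(y)\}\,\|x-y\|.$$
Two pairs $(x,u),(y,v)$ are *related* if
$$\langle u-v,x-y\rangle\ge-\rho(x,y).\tag{1}$$
An operator is *$\sigma$-premonotone* if any two of its pairs are related. It is *maximal $\sigma$-premonotone* if, in addition, it has no proper $\sigma$-premonotone extension. Extensions may enlarge the domain. As $\sigma$ varies, these are exactly the maximal premonotone operators of [3].

It is natural to ask when maximality alone gives surjectivity, as it does for $\sigma=0$. To our knowledge, this question has not been considered.

**Definition 1.1.** A function $\sigma:\mathbb R^n\to\mathbb R_+$ is a *Minty modulus* if $T+\lambda I$ is onto for every maximal $\sigma$-premonotone operator $T$ and every $\lambda>0$.

There is at most one point $x$ with $\sigma(x)>\sup_{y\ne x}\sigma(y)$. Lowering $\sigma(x)$ to this supremum does not change $\rho$. Hence the second requirement below is only a normalization.

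**Definition 1.2.** A function $\sigma:\mathbb R^n\to\mathbb R_+$ is *admissible* if it is locally bounded and $\sigma(x)\le\sup_{y\ne x}\sigma(y)$ for all $x$.

In Section 2 we characterize the upper semicontinuous Minty moduli by an inequality on simplices. The sufficiency of this inequality follows the classical route to extension theorems of Debrunner and Flor [5] and Minty [12]; see also [9]. The main work lies in necessity and its consequences. In Section 3 we show that, for $n\ge2$, admissible Minty moduli are automatically continuous, and that the two theorems of Minty hold for the same admissible functions. In Section 4 we show that, up to the factor $3+2\sqrt2$, the nonzero ones are exactly the functions $g(\|x-a\|)$ with $g$ positive, continuous and nonincreasing, and $rg(r)$ nondecreasing. In Section 5 we measure how far a three-point inequality is from being sufficient. Section 6 contains the one-dimensional case and some examples.

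## 2. A simplex inequality

In this section $n\ge1$ is arbitrary. The *polar* $T^\sigma$ of an operator $T$ is the set of pairs related to all pairs of $T$. A maximal $\sigma$-premonotone operator equals its polar. By Zorn's lemma, every $\sigma$-premonotone $T$ has a maximal extension, which is contained in $T^\sigma$. These two facts give the following reformulation.

**Lemma 2.1.** *A function $\sigma$ is a Minty modulus if and only if, for every $\sigma$-premonotone $T$, every $z\in\mathbb R^n$ and every $\lambda>0$, there exists $x$ with $(x,z-\lambda x)\in T^\sigma$.*

By *weights* we mean finitely many nonnegative numbers $t_i$ with sum $1$. If $\bar y=\sum_it_iy_i$ and $\bar v=\sum_it_iv_i$, then for all $x,u$,
$$\sum_it_i\langle u-v_i,x-y_i\rangle=\langle u-\bar v,x-\bar y\rangle+\sum_{i<j}t_it_j\langle v_i-v_j,y_i-y_j\rangle.\tag{2}$$
If $y_0,\dots,y_n$ are affinely independent, we can choose each $v_i$ so that $\langle v_i,y_j-y_i\rangle=\rho(y_i,y_j)/2$ for all $j\ne i$. Then
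$$\langle v_i-v_j,y_i-y_j\rangle=-\rho(y_i,y_j)\quad\text{for all }i,j.\tag{3}$$
We call $\{(y_i,v_i)\}_{i=0}^n$ the *tight operator* on these points. It is $\sigma$-premonotone.

**Definition 2.2.** A function $\sigma$ satisfies the *simplex inequality* if
$$\sum_{i<j}t_it_j\,\rho(y_i,y_j)\le\sum_it_i\,\rho(x,y_i),\qquad x=\sum_it_iy_i,\tag{S}$$
for all affinely independent $y_0,\dots,y_n$ and all positive weights $t_0,\dots,t_n$.

If $\sigma$ is upper semicontinuous, the right hand side is upper semicontinuous in the weights. In that case (S) extends to all weights, and hence to affinely independent families with fewer points.

For locally bounded $\sigma$, we write $\bar\sigma(x)=\inf_{r>0}\sup_{\|y-x\|<r}\sigma(y)$ for its upper semicontinuous envelope.

**Lemma 2.3.** *Let $\sigma$ be locally bounded. If $\sigma$ is a Minty modulus, or if it satisfies* (S), *then $\bar\sigma$ satisfies* (S).

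**Proof.** Take $y_i,t_i,x$ as in Definition 2.2, and let $E$ be the left hand side of (S). We claim that
$$E\le\sum_it_i\min\{\bar\sigma(x),\sigma(y_i)\}\|x-y_i\|.\tag{4}$$
This is clear if $\sigma$ satisfies (S). If $\sigma$ is a Minty modulus, apply Lemma 2.1 to the tight operator with $z=\bar v+\lambda x$, and call the resulting point $x_\lambda$. By (1), (2) and (3),
$$\lambda\|x_\lambda-x\|^2+E\le\sum_it_i\rho(x_\lambda,y_i)\le\sum_it_i\sigma(y_i)\|x_\lambda-y_i\|.$$
Thus $x_\lambda\to x$ as $\lambda\to\infty$, and the first inequality gives (4).

Now choose $y_{i,k}\to y_i$ with $\sigma(y_{i,k})\to\bar\sigma(y_i)$. For large $k$ these points are affinely independent. Apply (4) to them with the same weights, and let $k\to\infty$. Upper semicontinuity of $\bar\sigma$ at $x$ gives (S) for $\bar\sigma$. $\square$

**Theorem 2.4.** *An upper semicontinuous function $\sigma:\mathbb R^n\to\mathbb R_+$ is a Minty modulus if and only if it satisfies* (S).

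**Proof.** Necessity follows from Lemma 2.3. For sufficiency, let $T$ be a nonempty $\sigma$-premonotone operator, and fix $z$ and $\lambda>0$. For $(y,v)\in T$, let $F(y,v)$ be the set of $x$ such that $(x,z-\lambda x)$ is related to $(y,v)$. This set is closed, because $\rho(\cdot,y)$ is upper semicontinuous. It is bounded, because its points satisfy $\lambda\|x-y\|\le\|z-\lambda y-v\|+\sigma(y)$.

We claim that $\operatorname{co}\{y_i\}\subset\bigcup_iF(y_i,v_i)$ for every finite family of pairs $(y_i,v_i)\in T$. Let $x\in\operatorname{co}\{y_i\}$. By Carathéodory's theorem we may pass to a subfamily such that the $y_i$ are affinely independent and $x=\sum_it_iy_i$. By (2), (1) and (S), every $u$ satisfies
$$\sum_it_i\langle u-v_i,x-y_i\rangle\ge-\sum_{i<j}t_it_j\rho(y_i,y_j)\ge-\sum_it_i\rho(x,y_i).$$
So $(x,u)$ is related to some $(y_i,v_i)$. Taking $u=z-\lambda x$ proves the claim.

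The Knaster–Kuratowski–Mazurkiewicz lemma [8] states that closed sets indexed by the vertices of a simplex have a common point, provided that each face is covered by the sets indexed by its vertices. Apply it to the preimages of the $F(y_i,v_i)$ under the map $t\mapsto\sum_it_iy_i$ on the standard simplex. It shows that the compact sets $F(y,v)$ have the finite intersection property. Hence they have a common point, and Lemma 2.1 applies. $\square$

Twice the difference between the right and left hand sides of (S) equals
$$\sum_{i,j}t_it_jG_{ij},\qquad G_{ij}=\rho(x,y_i)+\rho(x,y_j)-\rho(y_i,y_j).\tag{5}$$
The triangle inequality gives
$$G_{ij}\ge0\quad\text{whenever}\quad\min\{\sigma(y_i),\sigma(y_j)\}\le\sigma(x).\tag{6}$$
In particular, nonnegative constants are Minty moduli. The next lemma shows that (S) also controls $\sigma$ at points far from the convex hull of the $y_i$.

**Lemma 2.5.** *An upper semicontinuous $\sigma$ satisfies* (S) *if and only if*
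$$\sum_{i<j}t_it_j\rho(y_i,y_j)\le\sigma(x)\sum_it_i\|x-y_i\|\tag{7}$$
*for every affinely independent family $\{y_i\}$, all weights $t_i$, and every $x$ such that $\sigma(x)<\min_i\sigma(y_i)$ and either $x=\sum_it_iy_i$ or $x\notin\operatorname{aff}\{y_i\}$.*

**Proof.** Assume (S), and put $\bar y=\sum_it_iy_i$. If $x=\bar y$, then (7) is (S). Otherwise, take $\varepsilon\in(0,1)$ and define $w$ by $x=(1-\varepsilon)\bar y+\varepsilon w$. The points $y_i$ and $w$ are affinely independent. Apply (S) to them with weights $(1-\varepsilon)t_i$ and $\varepsilon$. The terms containing $w$ satisfy
$$\varepsilon(1-\varepsilon)\sum_it_i\rho(y_i,w)\ge\varepsilon\min\{\sigma(x),\sigma(w)\}(1-\varepsilon)\|\bar y-w\|=\varepsilon\rho(x,w).$$
They can therefore be deleted from both sides. Letting $\varepsilon\to0$ gives (7).

Conversely, take $y_i,t_i,x$ as in Definition 2.2, and let $J=\{i:\sigma(y_i)>\sigma(x)\}$. By (6), it suffices to show that $\sum_{i,j\in J}t_it_jG_{ij}\ge0$. If $J\neq\emptyset$, this is (7) for $\{y_i\}_{i\in J}$, with weights proportional to the $t_i$. It applies because either $J=\{0,\dots,n\}$ or $x\notin\operatorname{aff}\{y_i\}_{i\in J}$. $\square$

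**Corollary 2.6.** *The infimum of a nonempty family of upper semicontinuous Minty moduli is a Minty modulus. Consequently, every bounded $\sigma$ has a least majorant among the upper semicontinuous Minty moduli.*

**Proof.** The infimum $\tau=\inf_\gamma\tau_\gamma$ is upper semicontinuous. Take data as in Lemma 2.5 for $\tau$. If $\tau_\gamma(x)$ is close enough to $\tau(x)$, then (7) holds for $\tau_\gamma$ with the same data. Since $\tau\le\tau_\gamma$, letting $\tau_\gamma(x)\to\tau(x)$ gives (7) for $\tau$. The last assertion follows because constants are Minty moduli. $\square$

## 3. Minty moduli in dimension at least two

We now remove the semicontinuity assumption. The first step is the *three-point inequality*
$$\min\{\sigma(y),\sigma(z)\}\,\|y-z\|\le\sigma(x)\left(\sqrt{\|x-y\|}+\sqrt{\|x-z\|}\right)^2\quad\text{for all }x,y,z.\tag{T}$$
Equivalently, $\sqrt\rho$ satisfies the triangle inequality.

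**Proposition 3.1.** *Let $n\ge2$ and let $\sigma$ be admissible. If $\bar\sigma$ satisfies* (S), *then $\bar\sigma$ satisfies* (T) *and is continuous.*

**Proof.** Put $m=\min\{\bar\sigma(y),\bar\sigma(z)\}$. Inequality (T) is trivial if $y=z$ or $\bar\sigma(x)\ge m$. Otherwise, if $x$ is not on the line through $y$ and $z$, Lemma 2.5 gives
$$m\|y-z\|\le\bar\sigma(x)\left(\frac{\|x-y\|}{1-t}+\frac{\|x-z\|}{t}\right)\qquad(0<t<1).$$
Minimizing over $t$ yields (T). Points on the line are limits of points off it, so upper semicontinuity gives (T) for them too.

By (T), $\liminf_{x\to y}\bar\sigma(x)\ge\min\{\bar\sigma(y),\bar\sigma(z)\}$ for all $z\ne y$. Admissibility gives $\bar\sigma(y)\le\sup_{z\ne y}\sigma(z)\le\sup_{z\ne y}\bar\sigma(z)$. Hence $\bar\sigma$ is also lower semicontinuous. $\square$

The proof of Lemma 2.3 cannot detect a drop of $\sigma$ at a single point $x$, because $x_\lambda$ need not equal $x$. To detect it, we construct an operator which excludes all other candidates. We will use the fact that if $\bar\sigma>s$ on an open set, then $\{\sigma>s\}$ is dense in that set.

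**Proposition 3.2.** *For $n\ge2$, every admissible Minty modulus is continuous.*

**Proof.** By Lemma 2.3 and Proposition 3.1, $\bar\sigma$ is continuous. Suppose that $\sigma\ne\bar\sigma$. Translates and positive multiples of Minty moduli are Minty moduli, so we may assume that $\sigma(0)<\bar\sigma(0)=1$. Fix $\eta>0$ with $\sigma(0)<1-7\eta$, and an open ball $U$ centered at $0$ on which $|\bar\sigma-1|<\eta$. Write $y^i$ for the coordinates of $y$ in the canonical basis $e_1,\dots,e_n$. The set
$$D=\{y\in U:\ \sigma(y)>1-\eta,\ y^i\ne0\text{ for all }i\}$$
is dense in $U$. For $y\in D$, define $M(y)$ by
$$M^1(y)=\begin{cases}3\eta,&y^1>0,\\3\eta-3,&y^1<0,\end{cases}\qquad M^2(y)=\begin{cases}1/\eta,&y^2>0,\\-2,&y^2<0,\end{cases}\qquad M^i(y)=2\operatorname{sgn}y^i\quad(i\ge3).$$
Let $P(y)=M(y)+(1-\eta)e_1$ if $y^2>0$, and $P(y)=M(y)$ if $y^2<0$. Since $M$ is monotone,
$$\langle P(y)-P(y'),y-y'\rangle\ge-(1-\eta)\|y-y'\|\qquad(y,y'\in D).\tag{8}$$

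Each of the finitely many values $p$ of $P$ satisfies $\langle p,e_1-\eta e_2\rangle\le5\eta$. By density, there exists $q\in D$ with $\langle p,q\rangle<6\eta\|q\|$ for all these values. Put $w=-(1-7\eta)q/\|q\|$. Then $\langle w-p,q\rangle>-(1-\eta)\|q\|$. Hence there is $r\in(0,\|q\|)$ such that
$$\langle w-P(y),q-y\rangle\ge-(1-\eta)\|q-y\|\qquad(y\in D,\ \|y\|<r).\tag{9}$$
By (8) and (9), the operator
$$T=\{(y,P(y)):y\in D,\ \|y\|<r\}\cup\{(q,w)\}$$
is $\sigma$-premonotone. Fix $y_0\in D$ with $\|y_0\|<r/2$, and $\lambda>4(\|P(y_0)\|+2)/r$. Lemma 2.1 gives $x$ with $(x,-\lambda x)\in T^\sigma$. In particular,
$$\langle\lambda x+P(y),x-y\rangle\le(1+\eta)\|x-y\|\qquad(y\in D,\ \|y\|<r).\tag{10}$$
We consider three cases.

(i) $\|x\|\ge r$. Then $\langle x,x-y_0\rangle\ge\|x\|^2/2$ and $\|x-y_0\|\le2\|x\|$. So (10) gives $\lambda\|x\|\le4(\|P(y_0)\|+2)$, contrary to the choice of $\lambda$.

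(ii) $x=0$. Then $\langle w,q\rangle=-(1-7\eta)\|q\|<-\sigma(0)\|q\|$, so $(0,0)$ is not related to $(q,w)$.

(iii) $0<\|x\|<r$. Let $i$ be the largest index with $x^i\ne0$, and put $d=(\operatorname{sgn}x^i)e_i$. For large $k$, choose $y_k\in D$ within distance $k^{-2}$ of $x-d/k$. If $i=1$, choose it with positive second coordinate. Then $y_k\to x$ and $(x-y_k)/\|x-y_k\|\to d$. For large $k$, the number $\langle P(y_k),d\rangle$ is at least $2$ if $i\ge2$, and equals $1+2\eta$ or $2-2\eta$ if $i=1$. Since $\eta<1/7$, it is at least $1+2\eta$ in all cases. Dividing (10) by $\|x-y_k\|$ and passing to the limit, we obtain $\lambda|x^i|+1+2\eta\le1+\eta$.

All three cases are impossible. Hence $\sigma=\bar\sigma$. $\square$

**Theorem 3.3.** *Let $n\ge2$ and let $\sigma$ be admissible. The following are equivalent.*

(a) *$\sigma$ is a Minty modulus.*

(b) *$\operatorname{int}(\operatorname{co}\operatorname{dom}T)\subset\operatorname{dom}T$ for every maximal $\sigma$-premonotone operator $T$.*

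(c) *$\sigma$ satisfies* (S).

*When these conditions hold, $\sigma$ is continuous and satisfies* (T).

**Proof.** Assume (a). By Proposition 3.2, $\sigma$ is continuous, and (T) follows from Lemma 2.3 and Proposition 3.1. Let $T$ be maximal. Then $T=T^\sigma$ is closed. Given $x\in\operatorname{int}(\operatorname{co}\operatorname{dom}T)$, choose finitely many $(y_i,v_i)\in T$ with $x\in\operatorname{int}\operatorname{co}\{y_i\}$. For each $\lambda>0$ there is $x_\lambda$ such that $u_\lambda=\lambda(x-x_\lambda)\in T(x_\lambda)$. By (1),
$$\lambda\|x-x_\lambda\|^2+\langle u_\lambda,y_i-x\rangle\le(\|v_i\|+\sigma(y_i))\|x_\lambda-y_i\|.$$
Averaging with weights for which $x=\sum_it_iy_i$ shows that $x_\lambda\to x$ as $\lambda\to\infty$. So each $\langle u_\lambda,y_i-x\rangle$ stays bounded above. Since $x\in\operatorname{int}\operatorname{co}\{y_i\}$, the vectors $u_\lambda$ stay bounded. Any cluster point belongs to $T(x)$, which proves (b).

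Assume (b), and take $y_i,t_i,x$ as in Definition 2.2. A maximal extension of the tight operator contains a pair $(x,u)$. Then (1), (2) and (3) give (S).

Finally, assume (c). By Theorem 2.4, it suffices to prove that $\sigma=\bar\sigma$. By Lemma 2.3 and Proposition 3.1, $\bar\sigma$ is continuous. Suppose that $0<s<\bar\sigma(x)$, so that $\{\sigma>s\}$ is dense in an open ball $U$ around $x$. Consider an $n$-simplex with vertices $y_i\in U\cap\{\sigma>s\}$ in which $x$ has positive barycentric coordinates $t_i$. By (S),
$$s\sum_{i<j}t_it_j\|y_i-y_j\|\le\sigma(x)\sum_it_i\Big\|y_i-\sum_jt_jy_j\Big\|.\tag{11}$$
By density, the restriction $\sigma(y_i)>s$ can be dropped. With the numbers $s$ and $\sigma(x)$ fixed, (11) is invariant under translations and dilations of the $y_i$. So it holds for all $n$-simplices and all positive weights. By continuity, it holds for any $n+1$ points and any weights.

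Since $n+1\ge3$, we may take the points $0,e_1,-e_1$ with weights $1-2\varepsilon,\varepsilon,\varepsilon$. This gives $s(1-\varepsilon)\le\sigma(x)$. Letting $\varepsilon\to0$ and $s\to\bar\sigma(x)$ completes the proof. $\square$

## 4. The shape of Minty moduli

Definition 1.1 singles out no point of $\mathbb R^n$. Nevertheless, for $n\geq2$, a nonconstant admissible Minty modulus has a center, about which it is nearly radial. Let $\mathcal G$ be the set of continuous nonincreasing functions $g:[0,\infty)\to(0,\infty)$ such that $r\mapsto rg(r)$ is nondecreasing.

**Theorem 4.1.** *Let $n\ge2$ and let $\sigma$ be a nonconstant admissible Minty modulus.*

(i) *$\sigma$ is positive, it attains its maximum at some point $a$, and $\sigma(x)\to\inf\sigma$ as $\|x\|\to\infty$.*

(ii) *There exists $g\in\mathcal G$ such that*
$$\frac{g(\|x-a\|)}{3+2\sqrt2}\le\sigma(x)\le g(\|x-a\|)\quad\text{for all }x.$$

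(iii) *If $y\ne a$ and $\|x-y\|\le\|y-a\|$, then*
$$\sigma(y)-\sigma(x)\le5\,\sigma(x)\sqrt{\|x-y\|/\|y-a\|}.$$
*In particular, $\sigma$ is locally $1/2$-Hölder on $\mathbb R^n\setminus\{a\}$.*

*Conversely, $x\mapsto g(\|x-a\|)$ is a Minty modulus for every $g\in\mathcal G$ and every $a\in\mathbb R^n$.*

**Proof.** By Theorem 3.3, $\sigma$ is continuous and satisfies (T).

(i) By continuity, $\sigma$ is positive at two distinct points, and so it is positive everywhere by (T). Let $L=\limsup_{\|z\|\to\infty}\sigma(z)\in[0,\infty]$. Dividing (T) by $\|y-z\|$ and letting $\|z\|\to\infty$, we get $\min\{\sigma(y),L\}\le\sigma(x)$ for all $x,y$. Thus $L\le\sigma(x)$ whenever $\sigma(x)<\sup\sigma$. It follows that $L\le\inf\sigma$. This proves the assertion on the limit, and continuity then gives a maximum point $a$. We may assume that $a=0$.

(ii) Put $g(0)=\sigma(0)$ and
$$g(r)=\sup_z\,\sigma(z)\min\{1,\|z\|/r\}\qquad(r>0).$$
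Then $g$ is positive and nonincreasing, and $rg(r)$ is nondecreasing. These properties imply continuity on $(0,\infty)$. Also, $\sigma(x)\le g(\|x\|)\le\sigma(0)$, which gives the upper bound and continuity at $0$. Taking $y=0$ in (T), we obtain
$$\sigma(z)\|z\|\le\sigma(x)\left(\sqrt{\|x\|}+\sqrt{\|x\|+\|z\|}\right)^2\le(3+2\sqrt2)\,\sigma(x)\max\{\|x\|,\|z\|\}.$$
For $x\ne0$, divide by the maximum and take the supremum over $z$. This gives the lower bound, which is trivial at $x=0$.

(iii) Put $\theta=\|x-y\|/\|y\|\le1$. Taking $z=0$ in (T), we get
$$\sigma(y)\le\sigma(x)\left(\sqrt\theta+\sqrt{1+\theta}\right)^2\le\sigma(x)(1+5\sqrt\theta).$$

For the converse, let $\sigma(x)=g(\|x\|)$. By Theorem 2.4 and (5), it suffices to show that $\rho(y,z)\le\rho(x,y)+\rho(x,z)$. We use Ptolemy's inequality, as Hästö does for relative metrics in [6, Theorem 3.1]. By (6), we may assume that $\|x\|>r:=\max\{\|y\|,\|z\|\}$. Then
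$$\|x\|\,\|y-z\|\le\|z\|\,\|x-y\|+\|y\|\,\|x-z\|\le r(\|x-y\|+\|x-z\|).$$
Multiplying by $g(r)/\|x\|$ and using $rg(r)\le\|x\|g(\|x\|)$ gives the result. $\square$

The point $a$ must be excluded in (iii). Indeed, let $g(0)=1$, $g(r)=1-1/\log(1/r)$ for $0<r\le e^{-2}$, and $g(r)=1/2$ afterwards. Then $g\in\mathcal G$, but $g$ is not Hölder continuous at $0$. We will see in Corollary 5.3 that the exponent $1/2$ is sharp.

**Corollary 4.2.** *Let $n\ge2$, and let $\sigma:\mathbb R^n\to\mathbb R_+$ be continuous and nonconstant. Suppose that $\sigma$ is unbounded, or vanishes somewhere, or has a nonzero period, or satisfies $\liminf_{\|x\|\to\infty}\|x\|\sigma(x)=0$. Then both* (a) *and* (b) *of Theorem 3.3 fail.*

**Proof.** The first three conditions contradict Theorem 4.1(i). The last contradicts Theorem 4.1(ii), because $g(r)\ge g(1)/r$ for $r\ge1$. $\square$

## 5. The three-point inequality and the dimension

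Inequality (T) is much simpler than (S), and it does not involve the dimension. In this section we determine the order of the gap between them. We begin with a source of examples.

**Lemma 5.1.** *Suppose that $\sigma\ge1$, that $\{\sigma>1\}$ has diameter at most $d$, and that $|\sigma(x)-\sigma(y)|\le H\|x-y\|^{1/2}$ for all $x,y$. If $H^2d\le2$, then $\sigma$ satisfies* (T).

**Proof.** We may assume that $m=\min\{\sigma(y),\sigma(z)\}>\sigma(x)$ and that $\|x-y\|\le\|x-z\|$. Then $\|y-z\|\le\min\{d,2\|x-z\|\}$, so
$$(m-\sigma(x))\|y-z\|\le H\sqrt{\|x-y\|}\sqrt{2d\|x-z\|}\le2\sigma(x)\sqrt{\|x-y\|\,\|x-z\|}.$$
Add the inequality $\sigma(x)\|y-z\|\le\sigma(x)(\|x-y\|+\|x-z\|)$. $\square$

**Theorem 5.2.** *Let $n\ge2$.*

(i) *If $\sigma:\mathbb R^n\to\mathbb R_+$ is continuous and satisfies* (T), *then $\sigma^\alpha$ is a Minty modulus whenever*
$$0<\alpha\le\max\left\{\frac1n,\frac1{200\sqrt n}\right\}.$$

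(ii) *The continuous function*
$$\sigma_0(x)=1+\tfrac12\sqrt{\max\{0,\,1-|\,\|x\|-1|\}}$$
*satisfies* (T), *but $\sigma_0^\alpha$ is not a Minty modulus if $\alpha>18/\sqrt{n-1}$.*

**Proof.** (i) We may assume that $\sigma\not\equiv0$, so that $\sigma>0$ by continuity and (T). By Theorem 2.4, it suffices to verify (7) for $\sigma^\alpha$. Take $x,y_i,t_i$ as in Lemma 2.5. There are at most $n+1$ points $y_i$. We may assume that all $t_i>0$ and, after scaling $\sigma$, that $\sigma(x)=1$. Put
$$r_i=\|x-y_i\|,\quad r_{ij}=\|y_i-y_j\|,\quad\gamma_{ij}=r_i+r_j-r_{ij},\quad a_i=t_i\sqrt{r_i},$$
$$\Delta_i=\sigma(y_i)-1>0,\qquad\Delta_{ij}=\min\{\Delta_i,\Delta_j\}.$$
We must show that
$$Q:=\sum_{i,j}t_it_j\left(r_i+r_j-(1+\Delta_{ij})^\alpha r_{ij}\right)\ge0.\tag{12}$$
Since $\alpha\le1$,
$$Q\ge\sum_{i,j}t_it_j\gamma_{ij}-\alpha\sum_{i,j}t_it_j\Delta_{ij}r_{ij}.\tag{13}$$
Also, $0\le\gamma_{ij}\le2\min\{r_i,r_j\}$, so (T) gives
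$$\Delta_{ij}r_{ij}\le\gamma_{ij}+2\sqrt{r_ir_j}\le4\sqrt{r_ir_j}.\tag{14}$$
Using the first inequality of (14) for $i\ne j$, we obtain
$$Q\ge2\sum_ia_i^2-2\alpha\sum_{i\ne j}a_ia_j\ge2(1-\alpha n)\sum_ia_i^2.$$
This settles the case $\alpha\le1/n$.

For the other range we group the points by their distance to $x$. For $k\in\mathbb Z$ let $J_k=\{i:2^k\le r_i<2^{k+1}\}$. From now on, $k$ and $l$ run over the indices of the nonempty groups. Put
$$m_k=\sum_{i\in J_k}a_i,\qquad\delta_k=\max_{i\in J_k}\Delta_i.$$

We first bound the positive part of (13). Fix $k$, let $p_i$ $(i\in J_k)$ be weights proportional to the $t_i$, and let $\mu=\sum p_ir_i$. Averaging $(r_i-2^k)(2^{k+1}-r_i)\ge0$ gives
$$\sum p_ir_i^2\le3\cdot2^k\mu-2\cdot4^k\le\tfrac98\mu^2.$$
Hence
$$\sum p_ip_jr_{ij}\le\Big(\sum p_ip_jr_{ij}^2\Big)^{1/2}\le\Big(2\sum p_ir_i^2\Big)^{1/2}\le\tfrac32\mu.$$
Therefore $\sum p_ip_j\gamma_{ij}\ge\mu/2\ge\frac12(\sum p_i\sqrt{r_i})^2$. As all $\gamma_{ij}$ are nonnegative, summing over the groups yields
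$$\sum_{i,j}t_it_j\gamma_{ij}\ge\frac12\sum_km_k^2.\tag{15}$$

We turn to the second sum in (13). By (14), the pairs of groups with $|k-l|\le1$ contribute at most $12\sum_km_k^2$. Suppose that $h=|k-l|\ge2$, $i\in J_k$ and $j\in J_l$. The ratio $q$ of the larger of $r_i,r_j$ to the smaller lies between $2^{h-1}$ and $2^{h+1}$. In particular $q\ge2$, so $r_{ij}/\sqrt{r_ir_j}$ lies between $\sqrt q/2$ and $3\sqrt q/2$. Thus
$$c_h\le\frac{r_{ij}}{\sqrt{r_ir_j}}\le6c_h,\qquad c_h=2^{(h-3)/2}.\tag{16}$$
Put $b_{kl}=\min\{\delta_k,\delta_l\}c_{|k-l|}$ if $|k-l|\ge2$, and $b_{kl}=0$ otherwise. Applying (14) and (16) to indices at which $\delta_k$ and $\delta_l$ are attained, we find that $b_{kl}\le4$.

Fix $k$, and consider those $l$ with $\delta_l\ge\delta_k$. The nonzero numbers $b_{kl}^2=\delta_k^22^{|k-l|-3}$ belong to a geometric progression of ratio $2$. Each occurs at most twice, and none exceeds $16$. Their sum is therefore at most $64$. By symmetry,
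$$\sum_{k,l}b_{kl}^2\le128(n+1).$$
By (16) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\sum_{i,j}t_it_j\Delta_{ij}r_{ij}&\le12\sum_km_k^2+6\sum_{k,l}b_{kl}m_km_l\\&\le\left(12+6\sqrt{128(n+1)}\right)\sum_km_k^2\le100\sqrt n\sum_km_k^2.\end{aligned}$$
Together with (13) and (15), this proves (12) for $\alpha\le1/(200\sqrt n)$.

(ii) Lemma 5.1 applies to $\sigma_0$ with $H=1/2$ and $d=4$. Take $x=0$ and $y_i=4^{1-i}e_i$ for $1\le i\le n$. Then $x\notin\operatorname{aff}\{y_i\}$ and $\sigma_0(x)=1$. With the notation of (i), $r_i=4^{1-i}$ and $\Delta_i=\sqrt{r_i}/2$. If $\sigma_0^\alpha$ is a Minty modulus, Theorem 2.4 and Lemma 2.5 give (12). By homogeneity, (12) then holds for arbitrary $t_i\ge0$.

We have $\gamma_{ij}\le2\cdot2^{-|i-j|}\sqrt{r_ir_j}$, so $\sum_{i,j}t_it_j\gamma_{ij}\le6\sum_ia_i^2$. For $j\ge2$, we have $r_{1j}\ge1$ and
$$(1+\Delta_{1j})^\alpha-1\ge\alpha\log(1+\sqrt{r_j}/2)\ge\alpha\sqrt{r_j}/3.$$
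It follows that
$$Q\le6\sum_ia_i^2-\frac{2\alpha}3\,a_1\sum_{j\ge2}a_j.$$
Choose $a_1=\sqrt{n-1}$ and $a_j=1$ for $j\ge2$. Then $Q\le12(n-1)-\frac{2\alpha}3(n-1)^{3/2}$, which is negative when $\alpha>18/\sqrt{n-1}$. $\square$

**Corollary 5.3.** *For each $n\ge2$ there is a continuous Minty modulus on $\mathbb R^n$ which, at every point of a sphere, fails to be Hölder continuous of any order greater than $1/2$. For $n>325$, there is a continuous function which satisfies* (T) *and is not a Minty modulus.*

**Proof.** For the first assertion, take $\sigma_0^{1/n}$ and the sphere $\|x\|=2$. For the second, take $\sigma_0$. $\square$

We have not optimized the numerical constants, and we do not know whether (T) alone is sufficient in the plane.

## 6. The one-dimensional case

The proof of (T) needs a point outside a given line. In dimension one no such point exists, and the rigidity found above disappears.

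**Proposition 6.1.** *An upper semicontinuous function $\sigma:\mathbb R\to\mathbb R_+$ is a Minty modulus if and only if*
$$\min\{\sigma(y),\sigma(z)\}\le2\sigma(x)\quad\text{whenever }y<x<z.\tag{17}$$

**Proof.** Write $x=ty+(1-t)z$ with $0<t<1$. After division by $t(1-t)(z-y)$, inequality (S) reads
$$\min\{\sigma(y),\sigma(z)\}\le\min\{\sigma(x),\sigma(y)\}+\min\{\sigma(x),\sigma(z)\}.$$
If $\sigma(x)\ge\min\{\sigma(y),\sigma(z)\}$, both this inequality and (17) hold. Otherwise they coincide. The result follows from Theorem 2.4. $\square$

We end with some examples which compare the two situations.

The function $1+|\sin t|$ appears in [3] as the least modulus of the sine function. It satisfies (17), and so do $e^t$ and the characteristic function of $[0,1]$. Thus Minty moduli on $\mathbb R$ may be periodic, unbounded or discontinuous. Regarded as functions of the first coordinate on $\mathbb R^n$ with $n\ge2$, none of the three is a Minty modulus, by Corollary 4.2 and Proposition 3.2.

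Consider next $\sigma(x)=(1+\|x\|)^{-\beta}$. For $n=1$ it is a Minty modulus exactly when $\beta\ge0$. For $n\ge2$, Theorem 4.1 and Corollary 4.2 show that it is one exactly when $0\le\beta\le1$.

Finally, let $\psi\ge0$ be a nonzero Lipschitz function with compact support, and let $\varepsilon>0$ be small. For $n=1$, both $1+\varepsilon\psi$ and $1-\varepsilon\psi$ are Minty moduli. For $n\ge2$, the function $(1+\varepsilon\psi)^n$ satisfies (T) by Lemma 5.1, so $1+\varepsilon\psi$ is still a Minty modulus by Theorem 5.2(i). But $1-\varepsilon\psi$ violates Theorem 4.1(i). In dimension at least two, then, Minty's Theorem survives a small smooth bump on a positive constant modulus, and is destroyed by an arbitrarily small smooth dent.
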